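\documentclass[conference,letterpaper]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\usepackage[mathscr]{euscript}
\usepackage{enumitem}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newcommand{\X}{\mathscr{X}}
\newcommand{\C}{\mathscr{C}}
\newcommand{\V}{\mathscr{V}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tA}{\mathsf{A}}
\newcommand{\tB}{\mathsf{B}}
\newcommand{\tO}{\mathsf{O}}
\newcommand{\up}{\mathrm{up}}
\newcommand{\dn}{\mathrm{down}}

\begin{document}
\title{Undecidable Capacity Questions for Input-Constrained Memoryless Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
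This paper considers discrete memoryless channels (DMCs) under mixing finite-type input constraints, which are among the simplest input-driven finite-state channels. We fix the DMC to be the four-key noisy typewriter, and show that no algorithm can decide, given the constraint, whether it lowers the capacity, whether feedback raises the capacity, or whether the capacity is achieved by an input on a finite, possibly periodic, $\V$-graph. When such a graph exists, its size has no computable bound. The results that do not involve feedback hold for every DMC having two capacity-achieving input distributions that satisfy a linear independence condition. For the binary erasure and binary symmetric channels under irreducible finite-state constraints, we show that it is undecidable whether the capacity loss vanishes to second order in the high-noise limit. The proofs construct one-dimensional constraints on which an input with i.i.d.\ output must carry a hierarchy of two-dimensional Wang tilings.
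\end{abstract}

\section{Introduction}

A constraint on input sequences, such as a runlength-limited (RLL) constraint, turns a discrete memoryless channel (DMC) into a finite-state channel (FSC). This FSC is input-driven, meaning that its state can be computed from its inputs. In the absence of noise, the capacity is the logarithm of a Perron eigenvalue, and a Markov chain on the constraint graph achieves it \cite{Shannon48}. In the presence of noise, the capacity is known in general only as a limit.

Lower bounds on this limit go back to Zehavi and Wolf \cite{ZW}. Markov inputs can be optimized numerically \cite{GBAA}, and they approach capacity as their order grows \cite{CS}. Rameshwar and Kashyap \cite{RK} derived lower bounds for all input-driven FSCs from the reverse directed information. They also introduced inputs defined on finite ``$\V$-graphs'', by analogy with the $Q$-graphs used for feedback capacity in \cite{SPP}, and proposed sharpening their bounds towards the full information rate of the input. Graph-based upper bounds appear in \cite{Thangaraj,Huleihel}, low-noise asymptotics in \cite{HM,LH}, and high-noise asymptotics in \cite{Pfister,Ordentlich}. It is also known that feedback, which does not help on an unconstrained DMC \cite{Shannon56}, can help on a constrained one \cite{LH,Thangaraj}.

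This body of work leads to three questions about a given constraint and DMC.
\begin{enumerate}[label=Q\arabic*.,leftmargin=*]
\item Does the constraint lower the capacity?
\item Does feedback raise the capacity?
\item Does an input on some finite $\V$-graph achieve the capacity, and if so, how large must the graph be?
\end{enumerate}
We prove that all three are undecidable, for mixing finite-type constraints on one fixed DMC, the noisy typewriter with four keys. In Q3 we allow periodic graphs. For Q1 and Q3, the typewriter can be replaced by any DMC that has two capacity-achieving input distributions related as in Definition~\ref{def:split}. For the binary erasure channel (BEC) and the binary symmetric channel (BSC), Q1 is easy. For these two channels, and irreducible finite-state constraints, we show instead that the order of the capacity loss at high noise is undecidable. Our constraints are very large, and we make no claim about RLL constraints in particular.

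The closest earlier results concern more general FSCs. Elkouss and P\'erez-Garc\'ia \cite{EPG} placed a probabilistic automaton in the channel state, and showed that capacity cannot then be approximated. Boche, Schaefer and Poor \cite{BSP} proved that FSC capacity is not a computable function of the channel parameters, and Majumdar \cite{Majumdar} considered undecidability for the feedback capacity of FSCs. In our finite-type setting, the state is just a window of recent inputs, the noise is memoryless, and the capacity of a constrained typewriter can be approximated to any accuracy. The undecidability therefore needs another source, which we find in the structure of the optimal input.

The main idea is as follows. A constraint costs nothing exactly when some admissible input produces the optimal i.i.d.\ output. We design a test in which two distant parts of the input that share a short key produce uncorrelated outputs only if they also share a long message. The constraint passes keys between neighbours. The resulting messages contain keys for more distant pairs, and so on at every scale. The hierarchy created in this way has room for Wang tilings, to which Berger's theorem \cite{Berger} applies.

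Hierarchical and self-simulating structures are a standard tool for tilings and cellular automata \cite{Berger,Robinson,Gacs,DRS}, and we borrow that idea. Undecidability in one dimension is also known for quantum spin chains \cite{Bausch}. Our test is related to message authentication with short keys \cite{WC} and to private simultaneous messages \cite{FKN}. The new step is to enforce the hierarchy through the independence of channel outputs.

Section~\ref{sec:prelim} collects definitions, and Section~\ref{sec:results} lists the theorems. Section~\ref{sec:construction} builds the constraint and states its properties, from which Section~\ref{sec:applications} derives the theorems. These properties are established in Section~\ref{sec:proofs}, and Section~\ref{sec:conc} describes what remains open.

\section{Notation and Preliminaries}\label{sec:prelim}

\subsection{Notation}
Logarithms are to base $2$. We write $X^N=(X_1,\ldots,X_N)$ and $\mathbf X=(X_t)_{t\in\Z}$. A DMC $W$ has finite alphabets $\X$ and $\mathscr Y$, rows $W_x=W(\cdot|x)$, and capacity $C(W)$. All capacity-achieving input distributions induce the same output distribution $Q$. The function
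\[
\delta(x):=C(W)-D(W_x\|Q)
\]
is nonnegative, and vanishes on the support of each of them \cite[Sec.~4.5]{Gallager}.

\subsection{Channel Model}
A \emph{finite-state constraint} $\C\subseteq\X^{\Z}$ is the set of label sequences of bi-infinite paths in a finite labelled graph. It is \emph{irreducible} if the graph can be taken to be strongly connected. It is of \emph{finite type} if it is defined by a finite list of forbidden words. A word is \emph{admissible} if it occurs in a sequence of $\C$. The constraint is \emph{mixing} if, for some $g$, any two admissible words can be joined into an admissible word by a word of any prescribed length at least $g$.

An irreducible constraint has a strongly connected presentation in which the current vertex and the label determine the next vertex \cite{LM}. A DMC under this constraint is thus an input-driven FSC in the sense of \cite{RK}, with the vertex set $\mathscr S$ as its state space. For any initial state, its capacity is
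\[
C(\C,W)=\lim_{N\to\infty}\frac{a_N}{N},\qquad a_N:=\max I(X^N;Y^N),
\]
the maximum being over random admissible words. If $\C$ is mixing, then $a_N/(N+g)\le C(\C,W)\le a_N/N$, by concatenation and subadditivity. We write $C_{\mathrm{fb}}(\C,W)$ for the capacity with noiseless causal feedback.

\subsection{White Inputs and Split Channels}
The loss of an input $X^N$ is
\begin{align}
\Delta(X^N)&:=NC(W)-I(X^N;Y^N)\notag\\
&=\sum_{t=1}^N\E\,\delta(X_t)+D(P_{Y^N}\|Q^{\otimes N}).\label{eq:loss}
\end{align}
It is nonnegative, continuous and convex in the law of $X^N$, and superadditive over disjoint sets of times. We call an input \emph{white} if $\delta(X_t)=0$ almost surely for all $t$, and its output is i.i.d.\ with law $Q$.

\begin{lemma}\label{lem:white}
A stationary input has information rate $C(W)$ if and only if it is white. Also, $C(\C,W)=C(W)$ if and only if $\C$ supports a white input, which can then be taken stationary.
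\end{lemma}
\begin{proof}
White inputs have zero loss. For a stationary input with $\Delta(X^N)=o(N)$, superadditivity gives $\Delta(X^k)=0$ for all $k$. Now take any admissible inputs with $\Delta(X^N)=o(N)$. By superadditivity and convexity, a uniformly placed window of length $k$ has loss at most $k\Delta(X^N)/(N-k+1)$, which tends to $0$. A subsequential limit of these window laws, taken for all $k$ together, is a stationary white input on $\C$.
\end{proof}

\begin{definition}\label{def:split}
A DMC is \emph{split} if it has capacity-achieving input distributions $P_1,P_2$, with supports $\X_1,\X_2$, such that no row $W_x$ with $x\in\X_1$ lies in the linear span of $\{W_{x'}:x'\in\X_2\}$.
\end{definition}

A real vector space is not a finite union of proper subspaces. Hence, for a split DMC, there is a function $\chi:\mathscr Y\to\mathbb R$ such that $\phi(x):=\sum_yW(y|x)\chi(y)$ is zero on $\X_2$ and nowhere zero on $\X_1$. We call the symbols of $\X_2$ \emph{blank}. Since $P_2$ induces $Q$, the function $\chi$ has mean zero under $Q$. So every white input satisfies
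\begin{equation}\label{eq:uncorr}
\E[\phi(X_s)\phi(X_t)]=\E[\chi(Y_s)\chi(Y_t)]=0,\qquad s\ne t.
\end{equation}

The \emph{noisy typewriter} with $2k\ge4$ keys maps $x\in\Z/2k\Z$ to $x$ or $x+1$ with equal probabilities. It is split, with $P_1$ and $P_2$ uniform on the even and odd keys, respectively. For four keys we use the following equivalent description. The output is a pair of signs, and the input $(i,u)\in\{1,2\}\times\{\pm1\}$ sets the $i$th sign to $u$ and leaves the other uniformly random. Here $C(W)=1$, and we take $\chi$ to be the first sign, so that $\phi(1,u)=u$ and $\phi(2,u)=0$.

\subsection{$\V$-graph Inputs and Clocks}
A \emph{hidden Markov input with $n$ states} is the label sequence of a stationary Markov chain on the edges of a labelled graph with $n$ vertices. A $\V$-graph \cite{RK} is a finite irreducible graph, on a vertex set $\V$, whose current vertex is updated deterministically by the channel input. A \emph{$\V$-graph input} draws each symbol from a law that depends on the current element of $\mathscr S\times\V$. We take it to be stationary and, unlike \cite{RK}, we do not require it to be aperiodic. It is a hidden Markov input with $|\mathscr S||\V|$ states. Every stationary ergodic Markov input of finite order is a $\V$-graph input.

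A stationary input has a \emph{clock of period $M$} if there is a measurable function $\theta(\mathbf X)\in\Z/M\Z$ that almost surely increases by $1$ when $\mathbf X$ is shifted by one step.

\begin{lemma}\label{lem:clock}
If a hidden Markov input with $n$ states has a clock of period $M$, then $n\ge M$.
\end{lemma}
\begin{proof}
Condition on a recurrent class of positive probability, of period $\pi\le n$, and on the cyclic class at time $0$. The resulting process is invariant and mixing under the shift by $\pi$. As $\theta$ is invariant under the shift by $\pi M$, it is almost surely constant. Invariance under the shift by $\pi$ then shows that $M$ divides $\pi$.
\end{proof}

\subsection{Tile Systems}
A \emph{Wang tile} is a unit square with a colour on each of its north, south, east and west sides. In a tiling, abutting sides have equal colours. Berger \cite{Berger} proved that no algorithm decides whether translates of a given finite set of Wang tiles can tile the plane.

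A \emph{tile system} is a finite set of Wang tiles, together with a set of \emph{bottom colours} and a set of \emph{top colours}. It \emph{tiles height $h$} if it tiles the bi-infinite horizontal strip of height $h$, with bottom colours along the lower boundary and top colours along the upper boundary. By the pigeonhole principle, such a tiling can be taken to be horizontally periodic.

\section{Main Results}\label{sec:results}

In Theorems~\ref{thm:loss}, \ref{thm:fb} and \ref{thm:graph}, the DMC is fixed, and the algorithm receives only a list of forbidden words.

\begin{theorem}\label{thm:loss}
Let $W$ be a split DMC. It is undecidable whether a given mixing finite-type constraint $\C$ satisfies $C(\C,W)=C(W)$.
\end{theorem}

Some assumption on $W$ is necessary.

\begin{proposition}\label{prop:dec}
Suppose that, after inputs with identical rows are merged, $W$ has a unique capacity-achieving input distribution. Then the problem in Theorem~\ref{thm:loss} is decidable. This is the case whenever $|\X|\le3$ or $|\mathscr Y|\le2$.
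\end{proposition}

These alphabet sizes are sharp. Consider the DMC with rows $\frac16(3,1,2)$, $\frac16(1,3,2)$, $\frac16(2,3,1)$, $\frac16(2,1,3)$. It is split, with $P_1$ uniform on the first two inputs and $P_2$ uniform on the last two.

\begin{theorem}\label{thm:fb}
Let $W$ be the four-key noisy typewriter. It is undecidable whether a given mixing finite-type constraint $\C$ satisfies $C_{\mathrm{fb}}(\C,W)>C(\C,W)$.
\end{theorem}

The next theorem concerns the full information rate of a $\V$-graph input, and not merely the single-letter lower bound on it given in \cite{RK}. It applies even though the value of the capacity is known in advance.

\begin{theorem}\label{thm:graph}
Let $W$ be a split DMC. From a Turing machine $\mathsf M$, started on an empty tape, one can compute a mixing finite-type constraint $\C$ with $C(\C,W)=C(W)$, such that:
\begin{enumerate}[label=(\alph*),leftmargin=*]
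\item If $\mathsf M$ halts, then a stationary ergodic Markov input of finite order achieves the capacity.
\item If $\mathsf M$ has not halted after $t$ steps, then every capacity-achieving hidden Markov input has more than $t$ states.
\item If $\mathsf M$ never halts, then every stationary capacity-achieving input has a clock of period $13^j$ for every $j$.
\end{enumerate}
Hence, it is undecidable whether some $\V$-graph input, possibly periodic, achieves the capacity. No computable function of $\C$ bounds the size of the smallest such $\V$-graph in the cases where one exists.
\end{theorem}

Finally, we turn to the two channels studied in \cite{RK}. Let $W^\eta$ denote either the BEC with erasure probability $1-\eta$, or the BSC whose crossover probability $p$ satisfies $(1-2p)^2=\eta$.

\begin{theorem}\label{thm:binary}
For either family $W^\eta$, it is undecidable whether a given irreducible binary finite-state constraint $\C$ satisfies
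\[
C(W^\eta)-C(\C,W^\eta)=o(\eta^2)\quad\text{as }\eta\to0.
\]
\end{theorem}

\section{Tiling Formulation}\label{sec:construction}

Fix a split DMC, and two tile systems $T$ and $T'$ with no colour in common. In this section we build a constraint $\C(T,T')$. Level $j$ of its hierarchy will carry a tiling of height $2^j$. A tiling by $T$ will force the next level to exist, while a tiling by $T'$ will allow the hierarchy to stop.

\subsection{An Equality Test}
Let $r=341$, and let $q\ge|\X_1|^{2r}$ be a prime, on which we place one more lower bound below. Identify the pairs $e=(e',e'')\in\X_1^2$ with the elements of a subset $\mathscr E\subseteq\F_q$. A \emph{key} is a tuple $(a,e_1,\ldots,e_r)\in\F_q\times\mathscr E^r$, and a \emph{message} is a vector $b\in\F_q^r$. There are at most $q^2$ keys, but $q^r$ messages. A \emph{random key} has independent entries, with $a$ uniform and $e_i\sim P_1\times P_1$.

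A \emph{port} is a set of channel uses, called cells, indexed by $\{1,\ldots,r\}\times\F_q^2$. It is designated as a first port or a second port. In a \emph{closed} port, all cells are blank. An \emph{open} port has a key and a message. For each $i$, put
\[
\alpha_i=a+e_1b_1+\cdots+e_ib_i .
\]
The cell $(i,b_i,\alpha_i)$ holds $e_i'$ in an open first port, and $e_i''$ in an open second port. All other cells are blank.

\begin{lemma}\label{lem:test}
Consider a first port and a second port.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item Suppose that they have the same fixed message and the same random key, and that blank symbols are drawn independently from $P_2$. Then their outputs are i.i.d.\ with law $Q$.
\item Let $\mathbf v,\tilde{\mathbf v}$ be the vectors of values of $\phi$ on the two ports. There is a fixed bilinear form $F$ such that, whenever the ports are open with the same key, $F(\mathbf v,\tilde{\mathbf v})$ is zero if the messages are equal and positive otherwise.
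\end{enumerate}
\end{lemma}
\begin{proof}
(a) Since $a$ is uniform, $e_i$ is independent of $(\alpha_i,e_{i+1},\ldots,e_r)$. This tuple determines which cells with first index at least $i$ are non-blank, and the symbols in those with first index greater than $i$. Condition on the tuple and on the outputs with first index greater than $i$. The cells with first index $i$ then hold independent symbols, each of law $P_1$ or $P_2$, so their outputs are i.i.d.\ with law $Q$. Apply this for $i=r,\ldots,1$.

(b) Let
\[
F_i(\mathbf v,\tilde{\mathbf v})=\sum\frac{v_{i,\beta,\alpha}\,\tilde v_{i,\tilde\beta,\tilde\alpha}}{\phi(e')\phi(e'')},
\]
where the sum is over all $\beta\ne\tilde\beta$ and $\alpha,\tilde\alpha$ for which $e:=(\alpha-\tilde\alpha)/(\beta-\tilde\beta)$ lies in $\mathscr E$. At most one term is nonzero, so $|F_i|\le c$ for a constant $c$ depending only on $\phi$. Let the messages be $b$ and $\tilde b$. If $b_i=\tilde b_i$, then $F_i=0$. If $i$ is the first index at which they differ, then $\alpha_i-\tilde\alpha_i=e_i(b_i-\tilde b_i)$, and so $F_i=1$. Since $c\sum_{l=1}^{r}(c+1)^{-l}<1$, the form $F=\sum_i(c+1)^{-i}F_i$ has the required property.
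\end{proof}

Note that $F$ is also zero if either port is closed.

\subsection{Letters}
We work first over a large auxiliary alphabet, whose elements we call \emph{letters}. Letters are arranged in blocks of $13$. Positions $3$ and $9$ of a block hold \emph{active} letters, of types $\tA$ and $\tB$. Positions $0$ and $1$ are \emph{holes}, which may hold any letter. The other positions hold the \emph{idle} letter $\tO$. These positions are chosen because the twelve differences of distinct elements of $\{0,1,3,9\}$ are distinct modulo $13$.

For $s\in\{0,1\}$, the holes in position $s$ of successive blocks form a new sequence of letters. The active letters will keep a record of these two sequences, and check that they obey the same rule as the original one. We use the following data.
\begin{itemize}[leftmargin=*]
\item A \emph{header} is $\tO$, or a type in $\{\tA,\tB\}$ together with a key.
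\item A \emph{signal} is $\bot$, or an element of $\Z/13\Z$ together with a colour. A \emph{top signal} is $\bot$ or a signal with a top colour of $T$ or $T'$. \emph{Bottom signals} are defined likewise.
\item A \emph{face} is a tuple $(\kappa^-,\kappa^+,g_0,g_1,\up,\dn)$ of two keys, two headers and two signals.
\item A \emph{summary} is $\tO$, whose header is $\tO$, or a header other than $\tO$ together with a face.
\item A \emph{record} is a tuple $(d,\tau,L_0,L_1)$, where $d\in\Z/13\Z$, $\tau$ is a tile of $T$ or $T'$, and each $L_s$ is a list of $17$ summaries. We write $\lambda_s$ for the last entry of $L_s$.
\end{itemize}

A list $(\sigma_0,\ldots,\sigma_{16})$ of summaries obeys the \emph{window rule} if:
\begin{enumerate}[label=(R\arabic*),leftmargin=*]
\item $\sigma_3$ and $\sigma_{16}$ have type $\tA$, $\sigma_9$ has type $\tB$, and $\sigma_k=\tO$ for all other $k\in\{2,\ldots,12\}$;
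\item $\kappa^+(\sigma_3)=\kappa^-(\sigma_9)$ and $\kappa^+(\sigma_9)=\kappa^-(\sigma_{16})$;
\item $g_s(\sigma_3)$ and $g_s(\sigma_9)$ equal the header of $\sigma_s$, for $s=0,1$.
\end{enumerate}
The rule reads only headers, and the faces of $\sigma_3,\sigma_9,\sigma_{16}$.

Call a record \emph{probing} if $\tau\in T$ and $d\in\{3,9\}$. An \emph{active letter} is a summary other than $\tO$ together with a record, subject to the following conditions.
\begin{enumerate}[label=(L\arabic*),leftmargin=*]
\item For $s=0,1$, $g_s$ is the header of $\lambda_s$.
\item If the record is probing and $d=3$, then $L_0$ and $L_1$ obey the window rule, so that $\lambda_0,\lambda_1$ have type $\tA$. If it is probing and $d=9$, then $\lambda_0,\lambda_1$ have type $\tB$. In both cases, $\up(\lambda_0)=\dn(\lambda_1)$.
\item For type $\tA$, we have $\up=(d,\mathrm{north}(\tau))$ and $\dn=(d,\mathrm{south}(\tau))$. For type $\tB$, we have $\up=\up(\lambda_1)$ and $\dn=\dn(\lambda_0)$ if the record is probing, and $\up=\dn=\bot$ otherwise.
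\end{enumerate}

\subsection{Ports}
Every letter has the same ten ports, which are used in six tests. A test consists of a first port, a second port and an \emph{offset} $\ell$. A port is closed except as specified below.
\begin{itemize}[leftmargin=*]
\item \emph{Test $1$}, $\ell=6$. The first port is open in letters of type $\tA$, with key $\kappa^+$. The second is open in letters of type $\tB$, with key $\kappa^-$. In both, the message is the record.
\item \emph{Test $2$}, $\ell=7$. The first port is open in letters of type $\tB$, with key $\kappa^+$. Its message consists of $d+1$, $\mathrm{east}(\tau)$, and the lists $L_0,L_1$ without their first entries. The second is open in letters of type $\tA$, with key $\kappa^-$. Its message consists of $d$, $\mathrm{west}(\tau)$, and the lists $L_0,L_1$ without their last entries.
\item \emph{Tests $3_s$} ($s=0,1$), $\ell=s-3$. The first port is open in letters of type $\tA$ with $\tau\in T$ and $d=9$. Its key is that of the header of $\lambda_s$, and its message is the face of $\lambda_s$. The two tests share their second port. It is open in letters of type $\tB$, with the key of the letter's own header, and with the letter's own face as message.
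\item \emph{Tests $4_s$} ($s=0,1$), $\ell=s-9$. These are like Tests $3_s$, with $\tA$ and $\tB$ exchanged, and with $d=3$ in place of $d=9$.
\end{itemize}
In every test, the two ports are open only in active letters of different types.

A summary contains at most $5$ keys, so a message contains at most $170$ keys. The number of possibilities for its remaining data is bounded by a computable number that depends only on $T$ and $T'$. We take $q$ larger than this number. The messages of each kind then number at most $q^{341}$, and we fix injective encodings of them into $\F_q^r$.

\subsection{The Constraint}
A \emph{block} is a list $(z_0,\ldots,z_{12})$ of letters that obeys the parts of the window rule not involving $\sigma_{16}$, and in which the $\up$ signals of $z_3,z_9$ are top signals and their $\dn$ signals are bottom signals. A block $z'$ \emph{may follow} $z$ if $\kappa^+(z_9)=\kappa^-(z_3')$.

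We now spell letters in channel symbols. A \emph{name} is either a letter together with a position in $\{0,\ldots,12\}$, or the extra symbol $\star$. Make a list of $R$ items: first two \emph{markers}, then one item for each name, and then one for each cell of the ten ports. Place the $i$th item at position $n_i=3\cdot2^i$, and put $\nu=3n_R$. The differences $n_i-n_{i'}$, $i\ne i'$, are nonzero and distinct modulo $\nu$.

A \emph{spelling} of a name is any word $(x_0,\ldots,x_{\nu-1})$ that has arbitrary symbols of $\X_1$ at the two markers and at the item for that name, has the ports prescribed by the letter, and has arbitrary blank symbols elsewhere. For $\star$, all ports are closed. A block is spelled by spelling the names of its $13$ letters in order.

An \emph{escape} is a spelling of $\star$, followed by three symbols $x,x',x''\in\X_1\cup\X_2$ with
\begin{equation}\label{eq:triple}
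\phi(x)\phi(x')+\phi(x')\phi(x'')+3\phi(x)\phi(x'')>0,
\end{equation}
followed by $\nu$ or $\nu+1$ blank symbols. Escapes exist, as we can take $x=x'=x''\in\X_1$.

\begin{definition}
The constraint $\C(T,T')$ consists of all bi-infinite concatenations of escapes and spelled blocks such that, of any two adjacent blocks, the second may follow the first.
\end{definition}

Two non-blank symbols are at distance exactly $6$ only if they are the markers of one spelling. The start and the name of each spelling can therefore be read locally, and membership in $\C(T,T')$ can be checked on windows of length $30\nu$. So the constraint is of finite type. Its forbidden words can be computed from $T$ and $T'$, since the construction uses only finitely many facts about the fixed DMC. It is mixing, because an escape may precede or follow anything, and escapes have two consecutive lengths.

Let $J$ be the least $j\ge0$ such that $T'$ tiles height $2^j$, with $J=\infty$ if there is none. We call $(T,T')$ \emph{solvable} if $T$ tiles height $2^j$ for every $j<J$.

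\begin{theorem}\label{thm:embed}
For a split DMC, the following hold for inputs supported on $\C(T,T')$.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item A stationary white input almost surely has no escapes.
\item Let $\mathbf X$ be a stationary input with no escapes, such that $\E[\phi(X_s)\phi(X_t)]=0$ whenever $s\not\equiv t \pmod\nu$. Then $(T,T')$ is solvable, and $\mathbf X$ has a clock of period $13^{j+1}\nu$ for every finite $j\le J$.
\item If $(T,T')$ is solvable, then there is a white input with no escapes, whose blocks start at the multiples of $13\nu$. If also $J<\infty$, then there is a stationary ergodic white input that is Markov of finite order.
\end{enumerate}
\end{theorem}

The proof is in Section~\ref{sec:proofs}. Together with Lemma~\ref{lem:white} and \eqref{eq:uncorr}, the theorem gives
\begin{equation}\label{eq:main}
C(\C(T,T'),W)=C(W)\iff (T,T')\text{ is solvable}.
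\end{equation}

\section{Typewriter, Erasure and Symmetric Channels}\label{sec:applications}

We now deduce the theorems of Section~\ref{sec:results}, beginning with those on split channels.

\begin{proof}[Proof of Theorem~\ref{thm:loss}]
Let $T$ be any set of Wang tiles, with every colour allowed at the top and at the bottom, and let $T'$ be empty. Then $J=\infty$. By compactness, $(T,\emptyset)$ is solvable if and only if $T$ tiles the plane. Now apply \eqref{eq:main} and Berger's theorem.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fb}]
By the previous proof, it suffices to show that $C_{\mathrm{fb}}(\C(T,\emptyset),W)=1$ for every $T$. It is at most $1$, since feedback does not raise the capacity of an unconstrained DMC \cite{Shannon56}.

For the other direction, we send only escapes of length $n=2\nu+3$, after a bounded prefix that depends on the initial state. Write $\circ$ for a uniformly random blank symbol, and $u$ for the symbol $(1,u)$. The three symbols in \eqref{eq:triple} are chosen as follows, where $u$ is a uniform sign.
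\begin{itemize}[leftmargin=*]
\item With probability $1/2$, send $(u,u,\circ)$.
\item With probability $1/4$, send $(u,-u,u)$.
\item With probability $1/4$, send $\circ$, observe the first sign $y$ of its output, and then send $(-y,-y)$.
\end{itemize}
The left side of \eqref{eq:triple} equals $1$ in each case. The first signs $(y_1,y_2,y_3)$ of the three outputs are uniform on the sets $\{y_1=y_2\}$, $\{y_1=y_3\ne y_2\}$ and $\{y_1\ne y_2=y_3\}$, respectively. Hence they are uniform on $\{\pm1\}^3$. The second signs are uniform and independent of them. Choose all the other symbols of the escape independently from $P_1$ or $P_2$, as appropriate. Then $H(Y^n)=2n$.

This is a random choice among finitely many deterministic feedback strategies. Under each strategy, every output has one bit of entropy given the earlier ones. Viewing the strategies as the inputs of a DMC with output $Y^n$, we obtain a mutual information of $2n-n=n$. So every rate below $1$ is achievable.
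\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:graph}]
Let $T$ be a single monochromatic tile, whose colour is allowed at the top and at the bottom. Then $(T,T')$ is solvable for every $T'$, and the capacity is $C(W)$.

We may assume that $\mathsf M$ has a one-way infinite tape, starts at its first cell, and repeats its configuration once it has halted. We describe $T'$ through the column of $h$ colours along each vertical line of the strip. A column encodes a configuration of $\mathsf M$ on $h$ cells, and has exactly one marked cell $c\in\{0,\ldots,h-1\}$. We require the following of a column and the next one.
\begin{itemize}[leftmargin=*]
\item The next mark is $c+1$ modulo $h$.
\item If $c=0$, the configuration is the initial one.
\item If $c<h-1$, the next configuration is its successor.
\item If $c=h-1$, the configuration has halted.
\end{itemize}
A finite automaton reading the two columns upwards can check these conditions. Take one tile for each of its transitions, with the two symbols read as west and east colours, and the two states as south and north colours. The bottom colour is the initial state, and the top colours are the accepting states. Then $T'$ tiles height $h$ if and only if $\mathsf M$ halts within $h-1$ steps.

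If $\mathsf M$ halts, then $J<\infty$, and Theorem~\ref{thm:embed}(c) gives (a). In every case, a stationary capacity-achieving input is white, by Lemma~\ref{lem:white}. By \eqref{eq:uncorr} and Theorem~\ref{thm:embed}, it has a clock of period $13^{j+1}\nu$ for each finite $j\le J$. This gives (c). If $\mathsf M$ has not halted after $t$ steps, then the least $j$ with $2^j>t$ satisfies $j\le J$, and Lemma~\ref{lem:clock} gives (b).

Thus a capacity-achieving $\V$-graph input exists if and only if $\mathsf M$ halts. By (b), a computable bound on $|\V|$ would give the computable bound $|\mathscr S||\V|$ on the halting time, which is impossible.
\end{proof}

For the BSC, we use an inequality of Samorodnitsky \cite{Sam}, in the form given by Polyanskiy and Wu \cite{PW}. Let $Y^n$ be the output of $W^\eta$ for a binary input $U^n$, and let $Z$ be conditionally independent of $Y^n$ given $U^n$. Let $\mathscr I$ be an independent random set that contains each index independently with probability $\eta$. Then
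\begin{equation}\label{eq:sam}
I(Z;Y^n)\le I(Z;U_{\mathscr I}\mid\mathscr I).
\end{equation}
For the BEC, this holds with equality.

\begin{proof}[Proof of Theorem~\ref{thm:binary}]
Take $\C(T,\emptyset)$ for the four-key typewriter, with $T$ as in the proof of Theorem~\ref{thm:loss}. Choose orthogonal vectors $h_0,\ldots,h_\nu\in\{\pm1\}^K$ from the rows of a Hadamard matrix. A \emph{stretch} is obtained from a run of spelled blocks, each of which may follow the previous one, and a vector $\gamma\in\{\pm1\}^K$. Replace each symbol $(1,u)$ by $uh_\nu$, and each symbol $(2,u)$ at position $i$ of a spelling by $uh_i$. Then multiply all these vectors coordinatewise by $\gamma$. A \emph{separator} is any vector of $\{\pm1\}^K$, repeated four times.

Let $\C$ consist of all concatenations of separators and finite or infinite stretches, with no two stretches adjacent, read as binary sequences. It is an irreducible finite-state constraint, computable from $T$. If $\xi_s,\xi_t$ are vectors of one stretch, coming from the symbols $x_s,x_t$, then
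\begin{equation}\label{eq:inner}
\langle\xi_s,\xi_t\rangle=K\phi(x_s)\phi(x_t),\qquad s\not\equiv t \pmod \nu.
\end{equation}
Put $\Lambda(\eta)=C(W^\eta)-C(\C,W^\eta)$. We show that $\Lambda(\eta)=o(\eta^2)$ if and only if $T$ tiles the plane.

Suppose that $T$ tiles the plane. Form a stretch from any number of consecutive blocks of the white input of Theorem~\ref{thm:embed}(c), using an independent uniform $\gamma$. Append an independent uniform separator, and call the resulting binary word $U^n$. Each bit is uniform. Two bits of the stretch in different coordinates are uncorrelated because of $\gamma$. Two bits in the same coordinate are uncorrelated as well. Indeed, before multiplication by $\gamma$, the vector at time $t$ is a fixed linear function of $\E[Y_t|X_t]\in\mathbb R^2$ for the typewriter, whose outputs here are i.i.d.\ with mean zero. So the bits of $U^n$ are pairwise independent, apart from $6K$ pairs in the separator.

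Now let $Y^n$ be the output of $W^\eta$. Applying \eqref{eq:sam} twice, with $\mathscr I\subseteq\{1,\ldots,t-1\}$ in the $t$th term, we get
\begin{align*}
\Delta(U^n)&=\sum_t I(Y_t;Y^{t-1})\le\eta\sum_tI(U_t;Y^{t-1})\\
&\le\eta\sum_tI(U_t;U_{\mathscr I}\mid\mathscr I)\le 6K\eta^2+n^3\eta^3 .
\end{align*}
The last step uses $\Pr(\mathscr I=\{s\})\le\eta$ and $\Pr(|\mathscr I|\ge2)\le n^2\eta^2$. Independent copies of $U^n$ can be concatenated, so $\limsup_{\eta\to0}\Lambda(\eta)/\eta^2\le6K/n$. Since $n$ can be arbitrarily large, $\Lambda(\eta)=o(\eta^2)$.

Conversely, suppose that $\Lambda(\eta)=o(\eta^2)$. For either channel and any input $U^N$, Pinsker's inequality shows that the loss of a pair $(U_t,U_{t+l})$ is at least $\frac12\eta^2(\E U_tU_{t+l})^2$. For fixed $l\ge1$, these pairs split into two families of disjoint pairs. Hence
\[
\sum_t(\E U_tU_{t+l})^2\le4\Delta(U^N)/\eta^2 .
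\]
So there are admissible inputs, of lengths tending to infinity, whose time-averaged correlation at each nonzero lag tends to zero. Choose for each admissible word a decomposition into stretches and separators, along with the underlying blocks and symbols. Pass to a limit of window laws, as in Lemma~\ref{lem:white}, with one time step per vector. Using the lags that are multiples of $K$, we obtain a stationary decomposed sequence $(\xi_t)$ with $\E\langle\xi_s,\xi_t\rangle=0$ for all $s\ne t$.

Adjacent vectors of a stretch are orthogonal, by \eqref{eq:inner}. A separator contains three adjacent pairs with inner product $K$, and the two pairs at its ends have inner product at least $-K$ each. As $\E\langle\xi_0,\xi_1\rangle=0$, separators have probability zero. The sequence is therefore a single stretch. By \eqref{eq:inner}, its underlying typewriter input satisfies the hypothesis of Theorem~\ref{thm:embed}(b), and so $T$ tiles the plane.
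\end{proof}

\section{Proofs}\label{sec:proofs}

\subsection{Rows}
Let $z=(z_m)_{m\in\Z}$ be a sequence of letters, and let $\omega\in\Z$. For $w\in\{0,1\}^j$, put $[w]=\sum_{i=1}^jw_i13^{i-1}$. The \emph{row} $w$, of \emph{level} $j$, is the sequence
\begin{equation}\label{eq:row}
z^w_k=z_{\omega+[w]+k13^j},\qquad k\in\Z.
\end{equation}
Its $k$th block consists of the entries $13k,\ldots,13k+12$. We have $z^{ws}_k=z^w_{13k+s}$, so the rows of level $j+1$ consist of the holes of the rows of level $j$. Rows of one level are ordered lexicographically.

We call $z$ \emph{$j$-regular with phase $\omega$} if the following hold at every level $i\le j$.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item For each row $w$ and each $k$, the summaries of $z^w_{13k},\ldots,z^w_{13k+16}$ obey the window rule.
\item For each $k\equiv3,9\pmod{13}$, we have $\up(z^w_k)=\dn(z^{w'}_k)$ whenever $w'$ is the row after $w$. Moreover, $\dn(z^w_k)$ is a bottom signal for the first row, and $\up(z^w_k)$ is a top signal for the last row.
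\end{enumerate}
Adding a multiple of $13^{j+1}$ to $\omega$ preserves these conditions.

\begin{lemma}\label{lem:select}
Let $z$ be $j$-regular with phase $\omega$.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item If a test of offset $\ell$ has its first port open in $z_m$ and its second port open in $z_{m+\ell13^j}$, then the two ports have the same key.
\item The types of the letters determine $\omega$ modulo $13^{j+1}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Suppose that $z_m$ and $z_{m+\ell13^j}$ are active and of different types. If $m$ lies in no row of level $j$, then it is a non-hole entry of a row of level $i<j$. Then $m+\ell13^j$ lies in the same row, with the same index modulo $13$, and (R1) makes the two types equal. Hence both letters lie in one row of level $j$. By (R1), their indices lie in $\{0,1,3,9\}$ modulo $13$, and so they are determined modulo $13$ by their difference $\ell$. They are $(3,9)$, $(9,3)$, $(3,s)$ and $(9,s)$ for Tests $1$, $2$, $3_s$ and $4_s$, respectively. The keys agree by (R2) in the first two cases, and by (R3) and (L1) in the other two. This proves (a).

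The same argument shows that the set of $m$ for which $z_m$ has type $\tA$ and $z_{m+6\cdot13^j}$ has type $\tB$ is
\[
\omega+3\cdot13^j+\{[w]:w\in\{0,1\}^j\}+13^{j+1}\Z .
\]
This set consists of $2^j$ residues modulo $13^{j+1}$. The orbits of a nonzero translation of $\Z/13^{j+1}\Z$ have sizes divisible by $13$, so no such translation preserves it. This proves (b).
\end{proof}

We say that $z$ \emph{passes at level $j$} if, in every situation described in Lemma~\ref{lem:select}(a), the two ports also have the same message.

\begin{lemma}\label{lem:step}
Let $j<J$. If $z$ is $j$-regular and passes at level $j$, then $T$ tiles height $2^j$, and $z$ is $(j+1)$-regular.
\end{lemma}
\begin{proof}
Let $w$ be a row of level $j$. By Test $1$, the letters in positions $3$ and $9$ of its $k$th block have the same record. Denote the entries of this record by $d^w_k$, $\tau^w_k$ and $L^w_{k,s}$, and the last entries of the lists by $\lambda^w_{k,s}$. By Test $2$, we have $d^w_{k+1}=d^w_k+1$, the tiles $\tau^w_k$ and $\tau^w_{k+1}$ match horizontally, and
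\[
L^w_{k,s}=(\lambda^w_{k-16,s},\ldots,\lambda^w_{k,s}).
\]
By (ii) and (L3) for letters of type $\tA$, the value $d^w_k$ does not depend on $w$, the tiles of consecutive rows match vertically, and the boundary colours are allowed ones. So the tiles $\tau^w_k$ fill the strip of height $2^j$. As $T$ and $T'$ share no colour, they all come from one system. Since $j<J$, this system is $T$.

Add a multiple of $13^{j+1}$ to the phase, so that $d^w_k\equiv k\pmod{13}$. By (R3) and (L1), $\lambda^w_{k,s}$ has the same header as $z^{ws}_k$, for every $k$. If $k\equiv9$, this header has type $\tB$ by (L2), so both ports of Test $3_s$ are open. If $k\equiv3$, the same is true of Test $4_s$. In either case, $\lambda^w_{k,s}$ also has the same face as $z^{ws}_k$.

For $k\equiv3$, the list $L^w_{k,s}$ obeys the window rule, by (L2). It starts at the index $k-16\equiv0$, and the rule reads faces only at the indices $k-13$, $k-7$ and $k$, which are congruent to $3$, $9$ and $3$. So the row $ws$ satisfies (i).

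Finally, let $k\equiv3,9$, so that the record of block $k$ is probing. By (L2) and (L3),
\begin{gather*}
\up(z^{w0}_k)=\dn(z^{w1}_k),\\
\up(z^{w1}_k)=\up(z^w_{13k+9}),\quad \dn(z^{w0}_k)=\dn(z^w_{13k+9}).
\end{gather*}
Consecutive rows of level $j+1$ have the form $w0,w1$, or the form $w1,w'0$ with $w'$ the row after $w$. So (ii) at level $j$ gives (ii) at level $j+1$.
\end{proof}

\subsection{White Inputs Carry Tilings}

\begin{proof}[Proof of Theorem~\ref{thm:embed}(a)]
Put $G_t=\phi(X_t)\phi(X_{t+1})+3\phi(X_t)\phi(X_{t+2})$. By \eqref{eq:uncorr}, $\E G_t=0$. Two non-blank symbols are within distance $2$ only if they are among the three symbols in \eqref{eq:triple} of one escape. So there is a constant $c>0$ such that $\sum_{t=1}^NG_t$ is at least $c$ times the number of escapes starting in $\{1,\ldots,N\}$, minus $O(1)$. Take expectations and let $N\to\infty$. The probability that an escape starts at any given time is zero.
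\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:embed}(b)]
The input spells a sequence $z$ of letters, which is $0$-regular by the definition of the constraint. Suppose that $j<J$, and that $z$ is almost surely $j$-regular.

Fix a test of offset $\ell$, and a time $t$. Let $\mathbf v$ list the values $\phi(X_{t+n_i})$ over the cells $i$ of its first port. Let $\tilde{\mathbf v}$ list the values $\phi(X_{t+\ell13^j\nu+n_{i'}})$ over the cells $i'$ of its second port. Put $H_t=F(\mathbf v,\tilde{\mathbf v})$. Each term of $H_t$ involves two times that are not congruent modulo $\nu$, so $\E H_t=0$.

A term can be nonzero only if both of its symbols are non-blank. Their positions within their spellings are then some $n_a$ and $n_{a'}$ with $n_a-n_{a'}\equiv n_i-n_{i'}\pmod\nu$, which forces $a=i$. So $H_t=0$ unless a spelling starts at time $t$. If the spelling of $z_m$ starts at time $t$, then $H_t$ is the value of $F$ on the first port of $z_m$ and the second port of $z_{m+\ell13^j}$. It is zero if either port is closed. Otherwise, by Lemmas~\ref{lem:select}(a) and \ref{lem:test}(b), it is nonnegative, and is zero only if the messages agree.

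Thus $H_t\ge0$ and $\E H_t=0$. So, almost surely, $H_t=0$ for all times and all tests, and $z$ passes at level $j$. By Lemma~\ref{lem:step}, $T$ tiles height $2^j$, and $z$ is almost surely $(j+1)$-regular.

By induction, $(T,T')$ is solvable, and $z$ is almost surely $j$-regular for every finite $j\le J$. By Lemma~\ref{lem:select}(b), the time at which the spelling of $z_\omega$ starts is determined by $\mathbf X$ modulo $13^{j+1}\nu$. Its negative is the required clock.
\end{proof}

\subsection{Tilings Give White Inputs}

\begin{proof}[Proof of Theorem~\ref{thm:embed}(c)]
For each $j<J$, choose a periodic tiling $(\tau^w_k)$ of height $2^j$ by $T$, with its rows indexed by $w\in\{0,1\}^j$ from the bottom up. If $J<\infty$, choose one by $T'$ for $j=J$.

\emph{Sites.} Define the rows of level $j$ by \eqref{eq:row}, with $\omega$ replaced by $\omega_j=-2(13+\cdots+13^j)$, and $\omega_0=0$. Hole $s$ of block $k$ of row $w$ is then entry $k+2$ of row $ws$. Iterating the map $i\mapsto\lfloor i/13\rfloor+2$ takes every integer to $2$, which is not the index of a hole. So every site $m\in\Z$ is a non-hole entry of exactly one row, whose level we call the level of $m$. If this level is at most $J$ and the index is $3$ or $9$ modulo $13$, then $m$ gets an active letter, of type $\tA$ or $\tB$ respectively. All other sites get $\tO$.

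\emph{Letters.} Draw independent random keys of two kinds. Each active site gets a \emph{header key}. Each pair of consecutive active non-hole entries of a row gets a \emph{link key}, which serves as $\kappa^+$ of the earlier entry and $\kappa^-$ of the later one. Consider the two active non-hole entries of block $k$ of row $w$. Give both the values $d=k+2$ and $\tau=\tau^w_k$, and let $g_s$ be the header of hole $s$ of that block. Let $L_s$ list the summaries of the entries $k-14,\ldots,k+2$ of row $ws$. Define the signals by (L3). For type $\tB$ this definition is recursive, but the recursion follows the index map above, and so it terminates.

Condition (i) holds in every row of level at most $J$, by construction. Condition (ii) holds for letters of type $\tA$ because the $\tau^w_k$ form a tiling. For letters of type $\tB$ at a given level and index, either all the signals are $\bot$, or (ii) reduces to instances of (ii) at the next level and the next iterate of the index. So it holds by induction on the number of iterations needed to reach $2$. It follows that (L1)--(L3) hold, and that level $0$ consists of blocks, each of which may follow the previous one.

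Spell these blocks, starting block $0$ at time $0$. Draw the blank symbols independently from $P_2$, and the non-blank symbols at markers and names independently from $P_1$. All symbols used have $\delta(x)=0$.

\emph{Whiteness.} Each key is the key of exactly one first port and one second port, and these have the same message. The only exceptions are the header keys of level $0$, which are used by a second port alone. Give rank $2j$ to the header keys of level $j$, and rank $2j+1$ to the link keys of level $j$.

The message that goes with a key involves only keys of strictly higher rank. Indeed, a header key of level $j$ goes with a face, which contains link keys of level $j$ and header keys of higher levels. A link key of level $j$ goes with all or part of a record, which contains only keys of higher levels.

Take any finite set of keys, and choose one of least rank in it. This key is independent of its own message, and of the keys and messages of all the other ports in question, taken together. By Lemma~\ref{lem:test}(a), the outputs of its ports are i.i.d.\ with law $Q$, and are independent of the outputs of those other ports. By induction on the size of the set, the outputs of all open ports are i.i.d.\ with law $Q$. The locations of the open ports are deterministic. Given the letters and the contents of the open ports, the remaining symbols are independent, each of law $P_1$ or $P_2$. Hence the entire output is i.i.d.\ with law $Q$.

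\emph{The Markov property.} Let $J<\infty$. Erasing all keys from the letters leaves a deterministic periodic sequence, of least period $\Pi$, say. The letter sequence is $J$-regular with phase $\omega_J$, so Lemma~\ref{lem:select}(b) shows that $13^{J+1}$ divides $\Pi$. The shift by $\Pi$ letters therefore preserves the rows of level at most $J$ and their blocks, and hence the law of the input. Shifting the input by a uniform element of $\{0,\ldots,\Pi\nu-1\}$ makes it stationary, and keeps it white.

Each key occurs only in letters within a bounded distance of one another. So the input has a finite range of dependence given the shift, and is ergodic. Moreover, a sufficiently long finite window of past symbols reveals the position within the period, the part of the current spelling already sent, and all keys of completed letters that will occur again. Given this information, the next symbol is independent of the rest of the past. The input is thus Markov of finite order.
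\end{proof}

\subsection{The Decidable Case}

\begin{proof}[Proof of Proposition~\ref{prop:dec}]
Let $P^*$ be the unique optimal distribution on the merged alphabet, with support $\X^*$. The rows indexed by $\X^*$ are linearly independent, since a dependence could be used to perturb $P^*$ without changing \eqref{eq:loss}. Their tensor products are then linearly independent too. Each marginal of a white input is optimal. So, after merging, a white input takes values in $\X^*$, and must be i.i.d.\ with law $P^*$.

By Lemma~\ref{lem:white}, if $C(\C,W)=C(W)$, then every word over $\X^*$ is the merged image of an admissible word. Conversely, if every such word has an admissible preimage, then $a_N=NC(W)$ for all $N$. This condition is an inclusion of regular languages, and is decidable.

Finally, the rows with $\delta(x)=0$ lie on a level set of the strictly convex function $D(\cdot\|Q)$, so no three distinct ones are collinear. If $|\X|\le3$ or $|\mathscr Y|\le2$, the distinct ones are therefore affinely independent, and $Q$ determines the merged optimal distribution.
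\end{proof}

\section{Conclusions and Future Work}\label{sec:conc}

We showed that on a split DMC, a mixing finite-type constraint can force every optimal stationary input to carry two-dimensional tilings at all scales. As a result, capacity loss and the existence of an optimal $\V$-graph input are undecidable, and there is no computable cardinality bound for $\V$-graphs. The same construction makes the benefit of feedback undecidable on the four-key typewriter, and the order of the high-noise loss undecidable on the BEC and BSC under irreducible finite-state constraints.

Two problems remain open. Theorem~\ref{thm:loss} and Proposition~\ref{prop:dec} do not cover the DMCs that have several optimal input distributions after merging, but are not split. We also do not know whether the constrained capacity of the BEC or BSC, at a fixed noise level, can be compared algorithmically with a given rational number.

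\end{document}
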